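# Risk Bounds for Lévy Processes: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tao (2010) stated a risk bound for samples taken along one path of a Lévy process without Gaussian component. We show that their theorem is false as stated: it can fail when the risk is evaluated long before a sampling time. We then give a short, self-contained proof of a corrected theorem. When the samples precede the evaluation time, we recover their inequality without its second term and with a confidence at least as high, under two explicit conditions on the parameters. The proof bounds the risk error by an average of values of one Lipschitz function and controls that average by a subadditivity argument. It uses no concentration inequality from the literature.

## 1 Introduction

A risk bound controls the gap between empirical and expected risk, uniformly over a function class. The classical bounds require independent samples with a common distribution. Observations of a Lévy process have neither property, so they call for a different argument.

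Let $(Z_t)_{t\ge0}$ be a Lévy process on $\mathbb R^d$ without Gaussian component, observed at fixed times $0\le t_1<\dots<t_N$. For a class $\mathcal F$ of loss functions and $t>0$, the risk error is

$$\Phi_t=\sup_{f\in\mathcal F}\Big|\frac1N\sum_{n=1}^N f(Z_{t_n})-\mathrm E f(Z_t)\Big|. \tag{1}$$

Zhang and Tao (2010), cited below as ZT, write $\Phi(Z_t)$ for this quantity and bound it in their Theorem 3.2. They first use an inequality of Houdré (2002), through two lemmas, to argue that the risk error is Lipschitz in $Z_t$ with high probability. They then apply an inequality of Houdré and Marchal (2008) at time $t$. Their later papers (Zhang and Tao, 2011, 2013) give bounds of a different kind, based on covering numbers.

However, $Z_t$ is integrated out in (1). The randomness of $\Phi_t$ comes from the sample, whose fluctuations depend on the sampling times. This leads to a counterexample, so **the theorem of ZT cannot be proved at full strength**. We know of no earlier correction. We prove the bound with the time scale $\max\{t,t_N\}$ in place of $t$, and Section 3.1 lists every difference from the original statement.

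The proof needs one exponential moment estimate, Lemma 4.1. The estimate is known. Houdré (2002) derived it from a covariance representation. Kontoyiannis and Madiman (2006) gave a simpler proof for compound Poisson laws on the nonnegative integers, using a modified logarithmic Sobolev inequality and the Herbst argument; see also Wu (2000). We obtain it from independent increments and $\log x\le x-1$.

Three standard ideas are borrowed. Our subadditivity step is the convolution form of the tensorization of Laplace functionals (Ledoux, 2001, Section 1.6). The truncation of large jumps and its level come from Houdré and Marchal (2008). The use of convexity for averages of dependent variables goes back to Hoeffding (1963).

Section 2 collects basic facts on Lévy processes. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Lévy Processes

A Lévy process starts at zero and has stationary independent increments. We take its paths to be right continuous with left limits. Let $\nu\not\equiv0$ be the Lévy measure of $Z$ and let $\|\cdot\|$ be the Euclidean norm. For $C>0$, put

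$$V(C)=\int_{\|y\|\le C}\|y\|^2\nu(dy),\qquad M(C)=\int_{\|y\|\ge C}\|y\|\,\nu(dy),\qquad \bar\nu(C)=\nu(\|y\|>C).$$

We use the following textbook consequences of the Lévy–Itô decomposition (Sato, 1999, Sections 19 and 25).

**(L1)** Fix $h>0$, and let $J_s$ be the sum of the jumps of $Z$ of norm greater than $h$ up to time $s$. Such a jump occurs by time $s$ with probability at most $s\bar\nu(h)$, and $\mathrm E\|J_s\|\le sM(h)$. The process $Z-J$ is a Lévy process without Gaussian component, whose Lévy measure is $\nu$ restricted to $\{\|y\|\le h\}$.

In the next two facts, $Y$ is a Lévy process without Gaussian component whose Lévy measure $\mu$ has bounded support.

**(L2)** We have $\mathrm E\|Y_s-\mathrm EY_s\|^2=s\int\|y\|^2\mu(dy)$. Moreover, $Y_s$ is the $L^2$ limit of $Y_s^\varepsilon$ as $\varepsilon\to0$, where $Y^\varepsilon$ is a compound Poisson process with drift whose Lévy measure is $\mu$ restricted to $\{\|y\|>\varepsilon\}$.

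**(L3)** If $\mu$ is finite, then $Y$ is a compound Poisson process with drift. The sum $S_s$ of the norms of its jumps up to time $s$ satisfies

$$\mathrm ES_s=s\int\|y\|\,\mu(dy),\qquad \mathrm Ee^{\theta S_s}=\exp\Big\{s\int(e^{\theta\|y\|}-1)\,\mu(dy)\Big\}.$$

## 3 Main Results

The assumptions of ZT are as follows, with positive constants $K,A,\alpha,\beta$.

- **(A1)** $Z_t$ is integrable and $\mathrm EZ_t=0$ for all $t$.
- **(A2)** $M(C)\le KV(C)/C$ for all $C>0$.
- **(A3)** $\bar\nu(C)\le AV(C)/C^2$ for all $C>0$.
- **(A4)** For distinct $s,t>0$, almost surely $|f_t(Z_t)-f_s(Z_s)|\le\alpha\|Z_t-Z_s\|$. Here $f_t$ is a maximizer in (1), determined by the sample.
- **(A5)** Every $f\in\mathcal F$ is $\beta$-Lipschitz.

For $t,c,u>0$, define

$$h_c(t)=\inf\Big\{C>0:\frac{V(C)}{C^2}=\frac ct\Big\},\qquad \delta(u,c)=Ac+\exp\Big\{u-(u+c)\log\Big(1+\frac uc\Big)\Big\}.$$

**Remark.** The function $V(C)/C^2$ is right continuous and jumps only upward. It tends to $0$ at infinity and, by (A2), to infinity at $0$. Hence the infimum defining $h_c(t)$ is positive and attained.

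### 3.1 Risk Bounds

Theorem 3.2 of ZT makes the following claim. Assume (A1)–(A5), let $b,c,\eta>0$ and $\lambda\ge2\alpha+6\eta$, and put $\delta=\delta(b/\lambda,c)$. Then, with probability at least $\delta_L-\delta$,

$$\Phi_t\le(b+\lambda cK)\,h_c(t)+\frac\beta N\sum_{n=1}^N\mathrm E\|Z_{|t-t_n|}\|. \tag{2}$$

Here $\delta_L$ is the probability that the conclusion of their Lemma 3.1 holds, namely

$$|\Phi_t-\Phi_s|\le(2\alpha+6\eta)\|Z_t-Z_s\|. \tag{3}$$

Our first result refutes this claim.

**Theorem 3.1 (Counterexample).** *Let $Z$ be the centered real Lévy process without Gaussian component whose Lévy measure is*

$$\nu(dy)=\tfrac14|y|^{-5/2}\,\mathbf 1_{0<|y|\le1}\,dy.$$

*Let $N=1$, and let $\mathcal F$ consist of the function $f(z)=z$. Then (A1)–(A5) hold with $K=\alpha=\beta=1$ and $A=1/3$, and $\delta_L=1$. For any fixed $t,b,c,\lambda>0$ and all sufficiently large $t_1$, inequality (2) fails with probability greater than $0.42$. Yet $b=\lambda$ and $c=0.01$ give $\delta_L-\delta>0.97$.*

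The corrected bound is our main theorem.

**Theorem 3.2.** *Assume (A1)–(A3) and (A5), and let $T=\max\{t,t_N\}$. For all $u,c>0$, with probability at least $1-\delta(u,c)$,*

$$\Phi_t\le\beta\big(u+\sqrt{2c}+2cK\big)\,h_c(T). \tag{4}$$

*In particular, let $b>0$ and $\lambda\ge2\beta$, and suppose that $\delta=\delta(b/\lambda,c)$ is at most $\delta_*=\exp\{-\beta^2/(\lambda-\beta)^2\}$. Then, with probability at least $1-\delta$,*

$$\Phi_t\le(b+\lambda cK)\,h_c(T). \tag{5}$$

In prediction problems $t\ge t_N$, so $T=t$. Then (5) is (2) with the second term deleted, the confidence is $1-\delta\ge\delta_L-\delta$, and (A4) is not needed. The differences in the other direction are these.

(i) *The time scale is $T$.* By Theorem 3.1, it cannot be $t$ in general.

(ii) *We require $\delta\le\delta_*$ in (5).* Since $\delta_*\ge1/e$, this covers every confidence level of $64\%$ or more. For unrestricted $b$ and $c$, it follows that (5) holds with probability at least $\delta_*-\delta$. Section 4.1 shows that confidence $1-\delta$ is impossible without some restriction.

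(iii) *We require $\lambda\ge2\beta$ instead of $\lambda\ge2\alpha+6\eta$.* The next proposition removes this difference for processes with full support. We do not know whether it can be removed for all other processes.

**Proposition 3.3.** *Assume (A1)–(A5) and $t\ge t_N$. If $Z_s$ has support $\mathbb R^d$ for every $s>0$, then Theorem 3.2 holds with $\alpha$ in place of $\beta$.*

The notation $\Phi(Z_t)$ and display (48) of ZT suggest a second quantity, which does depend on the value of $Z_t$:

$$\Psi_t=\sup_{f\in\mathcal F}\Big|\frac1N\sum_{n=1}^Nf(Z_{t_n})-f(Z_t)\Big|.$$

For this quantity, the same argument gives the right side of (2) with no restriction on $\delta$.

**Proposition 3.4.** *Assume (A1)–(A3), (A5) and $t\ge t_N$. For all $b,c>0$ and $\lambda\ge\beta$, inequality (2) holds for $\Psi_t$ with probability at least $1-\delta(b/\lambda,c)$.*

### 3.2 Convergence Analysis

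The bound (4) does not decrease with $N$, and under these assumptions the risk error need not tend to zero. Take the process and class of Theorem 3.1, and let $t_n\uparrow t$. Almost surely there is no jump at time $t$, so

$$\Phi_t=\Big|\frac1N\sum_{n=1}^NZ_{t_n}\Big|\longrightarrow|Z_t|,$$

and $\mathrm EZ_t^2=t>0$.

This example satisfies the hypotheses of the convergence result of ZT, their Theorem 3.5, since $\int y^2\nu(dy)=1$ and $h_1(r)=r^{2/3}$ for $r\le1$. That result takes $b=o(\sqrt c)$ with $\lambda$ fixed. By (11) below, this forces $\liminf\delta\ge1$, so it asserts no positive confidence in the limit.

## 4 Proofs of Lemmas and Theorems

We treat the counterexample, the main theorem and the two propositions in turn. Section 4.2 contains the whole proof of the main theorem.

### 4.1 Proof of Theorem 3.1

For $0<C\le1$, integration gives

$$V(C)=C^{1/2},\qquad M(C)=C^{-1/2}-1,\qquad \bar\nu(C)=\tfrac13(C^{-3/2}-1).$$

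For $C\ge1$, we have $V(C)=1$ and $M(C)=\bar\nu(C)=0$. This proves (A2) and (A3), and the other assumptions are immediate.

Since $Z$ is centered, $\Phi_s=|Z_{t_1}|$ for every $s$. The left side of (3) is therefore identically zero, and $\delta_L=1$.

By (L2), $\mathrm EZ_s^2=s$. The central limit theorem shows that $Z_s/\sqrt s$ converges in law to a standard normal variable $G$ as $s\to\infty$. The second moments are bounded, so also $\mathrm E|Z_s|/\sqrt s\to\sqrt{2/\pi}$. Divide (2) by $\sqrt{t_1}$ and let $t_1\to\infty$. The left side converges in law to $|G|$ and the right side converges to $\sqrt{2/\pi}$. Hence the failure probability tends to

$$\mathrm P\big(|G|>\sqrt{2/\pi}\big)=0.424\ldots$$

Finally, $\delta(1,0.01)=1/300+e\cdot101^{-1.01}<0.03$. □

**Remark.** (i) Lemma 3.1 of ZT offers an expression $1-\delta_t-\delta_s$ as a lower bound for $\delta_L$. This expression is random, and using it for $\delta_L$ does not rescue the claim. In our example, with $x=\eta|Z_t-Z_s|$,

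$$\delta_t=e^{x-(x+t)\log(1+x/t)},\qquad \delta_s=e^{-x+(x-s)\log(1-x/s)}.$$

As $s\to\infty$, the sum converges in law to $e^{-\eta^2G^2/2}$. For suitable large $\eta$ and $s$, it is thus below $0.01$ with probability above $0.99$, whatever $t_1$ is.

(ii) To see that (5) needs a restriction on $\delta$, keep the same process and take $N=1$, $t_1=t$ and $\mathcal F=\{|\cdot-a|:a\in\mathbb R\}$. The choice $a=Z_t$ is a maximizer at every time, so (A4) and (A5) hold with $\alpha=\beta=1$. We have $\Phi_t=g(Z_t)$, where $g(z)=\mathrm E|z-Z_t|$ is convex and even. Hence $\Phi_t\ge g(0)>0$. With $b=\lambda c$ and $c\le t$, the right side of (5) is $2\lambda\sqrt{ct}$. So (5) fails surely for small $c$, although $\delta=c/3+e^{-(2\log2-1)c}<1$.

### 4.2 Proof of Theorem 3.2

Write $\varphi(x)=e^x-1-x$. Its power series shows that $\varphi(x)\le\varphi(y)$ when $|x|\le y$, and that $\varphi(x)/x^2$ increases on $(0,\infty)$.

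**Lemma 4.1.** *Let $Y$ be a Lévy process without Gaussian component whose Lévy measure $\mu$ has bounded support. For every 1-Lipschitz function $g$, every $\theta>0$ and every $s\ge0$,*

$$\log\mathrm Ee^{\theta(g(Y_s)-\mathrm Eg(Y_s))}\le s\int\varphi(\theta\|y\|)\,\mu(dy). \tag{6}$$

**Proof of Lemma 4.1.** Let $\Lambda(s)$ be the supremum of the left side over all 1-Lipschitz $g$. Given such a $g$ and $r\ge0$, the function $\bar g(z)=\mathrm Eg(z+Y_r)$ is also 1-Lipschitz, and

$$g(Y_{s+r})-\mathrm Eg(Y_{s+r})=\big[g(Y_{s+r})-\bar g(Y_s)\big]+\big[\bar g(Y_s)-\mathrm E\bar g(Y_s)\big].$$

Given $Y_s$, the first bracket is a centered 1-Lipschitz function of $Y_{s+r}-Y_s$, which is an independent copy of $Y_r$. Conditioning on $Y_s$ therefore gives $\Lambda(s+r)\le\Lambda(r)+\Lambda(s)$.

Suppose first that $\mu$ is finite. Translations preserve the 1-Lipschitz functions, so we may assume that $Y$ has no drift. We may also take $g(0)=0$, so that $|g(Y_s)|\le S_s$. By $\log x\le x-1$ and (L3),

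$$\log\mathrm Ee^{\theta g(Y_s)}-\theta\,\mathrm Eg(Y_s)\le\mathrm E\varphi(\theta g(Y_s))\le\mathrm E\varphi(\theta S_s)=e^{sp}-1-sq,$$

where $p=\int(e^{\theta\|y\|}-1)\,\mu(dy)$ and $q=\theta\int\|y\|\,\mu(dy)$. By subadditivity,

$$\Lambda(s)\le m\Lambda(s/m)\le m(e^{sp/m}-1)-sq\longrightarrow s(p-q)\qquad(m\to\infty).$$

This is (6).

For general $\mu$, apply the finite case to the processes $Y^\varepsilon$ of (L2). We have $\mathrm Eg(Y^\varepsilon_s)\to\mathrm Eg(Y_s)$, and $Y_s^\varepsilon\to Y_s$ almost surely along a subsequence. Fatou's lemma gives (6). □

**Proof of Theorem 3.2.** The function $g(z)=\mathrm E\|z-Z_t\|$ is deterministic and 1-Lipschitz. By (A5), $|f(z)-\mathrm Ef(Z_t)|\le\beta g(z)$ for all $f\in\mathcal F$ and all $z$. Hence

$$\Phi_t\le\frac\beta N\sum_{n=1}^Ng(Z_{t_n}). \tag{7}$$

Put $h=h_c(T)$ and write $Z=Y+J$ as in (L1). The definition of $h$, (A2) and (A3) give

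$$TV(h)=ch^2,\qquad TM(h)\le cKh,\qquad T\bar\nu(h)\le Ac. \tag{8}$$

In particular, $Z=Y$ on $[0,T]$ outside an event of probability at most $Ac$. It remains to bound the mean and the deviation of the average of the $g(Y_{t_n})$.

*The mean.* Let $Y'$ be an independent copy of $Y$, and let $s\le T$. By (A1), $\|\mathrm EY_s-\mathrm EY_t\|=\|\mathrm EJ_{|t-s|}\|\le TM(h)$. Thus Cauchy–Schwarz, (L2) and (8) give

$$\mathrm Eg(Y_s)\le\mathrm E\|Y_s-Y_t'\|+\mathrm E\|J_t\|\le\sqrt{(s+t)V(h)}+2TM(h)\le(\sqrt{2c}+2cK)h. \tag{9}$$

*The deviation.* Put $D_n=g(Y_{t_n})-\mathrm Eg(Y_{t_n})$. For $\|y\|\le h$, we have $\varphi(\theta\|y\|)\le\varphi(\theta h)\|y\|^2/h^2$. So Lemma 4.1 and (8) give $\mathrm Ee^{\theta D_n}\le e^{c\varphi(\theta h)}$. Choose $\theta=h^{-1}\log(1+u/c)$. By Markov's inequality and the convexity of the exponential,

$$\mathrm P\Big(\frac1N\sum_{n=1}^ND_n>uh\Big)\le\frac{e^{-\theta uh}}N\sum_{n=1}^N\mathrm Ee^{\theta D_n}\le e^{u-(u+c)\log(1+u/c)}. \tag{10}$$

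The two exceptional events have total probability at most $\delta(u,c)$. Outside them, (7) and (9) give (4).

For (5), take $u=b/\lambda$ and note that

$$\log\frac1{\delta(u,c)}\le(u+c)\log\Big(1+\frac uc\Big)-u=\int_0^u\log\Big(1+\frac xc\Big)dx\le\frac{u^2}{2c}. \tag{11}$$

Thus $\delta\le\delta_*$ implies $\beta\sqrt{2c}\le(\lambda-\beta)u$. Since $2\beta\le\lambda$, the right side of (4) is at most $(\lambda u+\lambda cK)h=(b+\lambda cK)h$. □

**Remark.** The Euclidean structure enters only in (9). For a norm with $\|\cdot\|_2\le\|\cdot\|\le\rho\|\cdot\|_2$, the same proof applies with $\rho\sqrt{2c}$ in place of $\sqrt{2c}$ and $\delta_*^{\rho^2}$ in place of $\delta_*$.

### 4.3 Proofs of Propositions 3.3 and 3.4

**Proof of Proposition 3.3.** The constant $\beta$ entered only through (7), so it suffices to prove (7) almost surely with $\alpha$.

Fix $s'>s>t$ and condition on the sample. Then $f_s$ and $f_{s'}$ are fixed continuous functions. By independence of increments, $(Z_s,Z_{s'})$ has conditional support $\mathbb R^d\times\mathbb R^d$. For almost every sample, (A4) therefore gives

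$$|f_s(z)-f_{s'}(z')|\le\alpha\|z-z'\|\qquad\text{for all }z,z'.$$

Taking $z=z'$ shows that $f_s=f_{s'}$, so $f_s$ is $\alpha$-Lipschitz. Since $f_s$ attains $\Phi_s$, inequality (7) holds at time $s$ with $\alpha$.

Replacing $s$ by $t$ changes each side of this inequality by at most $\max\{\alpha,\beta\}\,\mathrm E\|Z_{s-t}\|$. By (A1), (L1) and (L2), $\mathrm E\|Z_r\|\le\sqrt{rV(1)}+2rM(1)$, which tends to $0$ with $r$. Let $s\downarrow t$ along a sequence. □

**Proof of Proposition 3.4.** Use the notation of Section 4.2 with $T=t$ and $u=b/\lambda$. When $Z=Y$ on $[0,t]$, assumption (A5) gives

$$\Psi_t\le\frac\beta N\sum_{n=1}^N\|Y_t-Y_{t_n}\|.$$

The increment $Y_t-Y_{t_n}$ has the law of $Y_{t-t_n}$. The proof of (10) used only the marginal laws of the $D_n$, so (10) also holds for $D_n=\|Y_t-Y_{t_n}\|-\mathrm E\|Y_{t-t_n}\|$. Finally, $\mathrm E\|Y_{t-t_n}\|\le\mathrm E\|Z_{t-t_n}\|+cKh$ by (8), and $\beta(u+cK)\le b+\lambda cK$. □

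## 5 Conclusion

The risk bound of ZT fails in general because it measures the fluctuations of the sample at the evaluation time. With the time scale $\max\{t,t_N\}$ and the parameter conditions of Theorem 3.2, its first term alone bounds the risk error. The pointwise inequality (7) replaces the two lemmas on random Lipschitz continuity, and convexity handles the dependence between samples. The one remaining estimate follows from subadditivity, without a covariance representation or an entropy inequality. It remains open whether, for $t\ge t_N$ and small $\delta$, inequality (2) holds for all $\lambda\ge2\alpha+6\eta$ when the process lacks full support.

## References

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**:13–30.

C. Houdré (2002). Remarks on deviation inequalities for functions of infinitely divisible random vectors. *Annals of Probability* **30**(3):1223–1237.

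C. Houdré and P. Marchal (2008). Median, concentration and fluctuations for Lévy processes. *Stochastic Processes and their Applications* **118**(5):852–863.

I. Kontoyiannis and M. Madiman (2006). Measure concentration for compound Poisson distributions. *Electronic Communications in Probability* **11**:45–57.

M. Ledoux (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

K. Sato (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

L. Wu (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields* **118**(3):427–438.

C. Zhang and D. Tao (2010). Risk bounds for Lévy processes in the PAC-learning framework. *AISTATS*, PMLR **9**:948–955.

C. Zhang and D. Tao (2011). Risk bounds for infinitely divisible distribution. *Conference on Uncertainty in Artificial Intelligence.* arXiv:1202.3774.

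C. Zhang and D. Tao (2013). Risk bounds of learning processes for Lévy processes. *Journal of Machine Learning Research* **14**:351–376.
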